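\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\dis}{dis}

\begin{document}
\title[Interventional Equivalence under Confounding and Selection]{A Graphical Characterization of Algebraic Interventional Equivalence under Latent Confounding and Selection}
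\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interventional Markov equivalence compares causal graphs through their conditional independence relations and invariant conditional distributions.
When units are selected on their outcomes, there may be no such relations at all.
Here, we characterize when two causal graphs with latent confounders and selection variables impose the same polynomial equality constraints of any kind.
We assume that the observed variables are discrete and that each variable with $d$ states is the sole target of at least $2d-1$ general interventions.
The interventions are uncontrolled, the selection rates are unobserved, and selection may depend on the latent variables.
Two graphs are equivalent if and only if they have the same \emph{pattern}, a loopless mixed graph that can contain directed cycles, and the same \emph{selection complex}.
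This can be checked in polynomial time, both objects are generically determined by the selected distributions, and the bound $2d-1$ is sharp.
In particular, a directed maximal ancestral graph is identified exactly, whichever observed variables the selection depends on.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

Experiments are seldom recorded for every unit that enters them.
In a gene perturbation screen \cite{Dixit16}, for example, only the cells that survive are sequenced, and survival can depend on measured and unmeasured features of a cell.
The experimenter usually knows which gene was targeted, but not how its mechanism was changed.
A basic question is which causal graphs can be told apart from such data.

For directed acyclic graphs (DAGs), the answer is given by interventional Markov equivalence \cite{HB12,VP90,YKU18}.
Kocaoglu et al.\ \cite{KJSB19} and Solus \cite{S19} extended this theory to latent confounders.
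Solus also set out to include selection variables, with the aim of matching the distributional invariances of a model to the combinatorics of a mixed graph.
In the presence of selection, his characterization concerns only formal independence models, and it assumes that no selection adjacent node is targeted twice.
Luo et al.\ \cite{L25} and Hou, Park and Li \cite{HPL26} have since characterized interventional Markov equivalence when selection follows the intervention.
The latter show that one intervention at each node identifies the relevant maximal ancestral graph (MAG).

These results use conditional independence (CI) relations and equalities of conditional distributions.
Selection can destroy all of them, and the MAG is then a complete undirected graph.
However, causal models satisfy other equality constraints.
For a single discrete distribution without selection, they are those of the nested Markov model \cite{E18,RERS23,TP02}.
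Selection creates further constraints, which are only partly understood \cite{AE18,ED15}; see \cite{D25} for rank constraints in the linear case.
Carey et al.\ \cite{CAWE25} characterize exact equality of models with latent and selection variables, but for an experimenter who sees the natural value of every variable and then overwrites it in a known way.
They show that inequivalent graphs are separated by some data, which need not be typical data.
To our knowledge, equivalence with respect to all equality constraints has not been characterized for general interventions under selection.

We give such a characterization, and the repeated interventions excluded in \cite{S19} are what make it possible.
Suppose that each observed variable with $d$ states is targeted at least $2d-1$ times.
We associate to a causal graph with latent and selection variables a loopless mixed graph and a simplicial complex.
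Theorem~\ref{thm: main} states that two causal graphs impose the same equality constraints if and only if these objects agree.
If they do not agree, then no generic parameters of the two graphs produce the same data.
The theorem places no restriction on the graphs.

To prove it, we work with likelihood ratios between experiments.
If a node has no child in its district, the ratios for the interventions at that node satisfy a linear relation whose coefficients are a conditional distribution of the node.
Averaging against this distribution removes the node and exposes further relations.
The main difficulty arises when selection depends on latent variables.
Different districts can then involve exactly the same observed variables, and some nodes can never be removed.
We determine exactly how much of the way these nodes are attached to the rest of the graph is visible in the data.

Section~\ref{sec: preliminaries} defines the models, and Section~\ref{sec: factorization} gives their factorization criterion.
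Section~\ref{sec: equivalence} states the main theorem, and Section~\ref{sec: comparing} compares it with interventional Markov equivalence.
The longer proofs are in the appendix.

\section{Selection Graphs and Interventional Settings}
\label{sec: preliminaries}

Let $V=[p]$ index the observed variables, where $X_i$ takes values in $\{0,\ldots,d_i-1\}$ and $d_i\geq 2$.
A \emph{selection graph} is an acyclic directed mixed graph $\GG$ on $V\sqcup\Sigma$ in which each node of $\Sigma$ has at least one parent and no children.
Two nodes may be joined by both a directed and a bidirected edge, and the endpoints of a bidirected edge are \emph{spouses}.
Each bidirected edge $e$ carries a latent variable $U_e$ with $m$ states, and these variables are independent.
Each $\sigma\in\Sigma$ carries a binary variable (so $d_\sigma=2$), and a unit is recorded if and only if $X_\sigma=1$ for all $\sigma\in\Sigma$.

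A nonempty set $C\subset V\sqcup\Sigma$ is \emph{connected} if any two of its nodes are joined by a bidirected path in $C$.
The maximal connected subsets of a set $C$ are its \emph{districts}, and $\dis(C)$ denotes the collection of them.
We write $\dis(\GG)$ for $\dis(V\sqcup\Sigma)$, and $\dis_\GG(j)$ for the district of $\GG$ containing $j$.
Let $\pa(C)$ be the set of all parents of nodes in $C$, including those that lie in $C$.
The \emph{head} and the \emph{scope} of $C$ are
\[
\hd(C):=(C\cap V)\setminus\pa(C)
\qquad\mbox{and}\qquad
\sco(C):=\hd(C)\sqcup\pa(C).
\]

\subsection{Interventional settings}
Throughout, $\I$ is a multiset of intervention targets consisting of $\emptyset$, indexed by $0$, and singletons.
The copies of $\{j\}$ are indexed by a set $K_j$, and $K_C:=\bigcup_{j\in C\cap V}K_j$.
We call $\I$ \emph{replicated} if $|K_j|\geq 2d_j-1$ for all $j\in V$.

A \emph{parameter} $\theta$ consists of a distribution for each $U_e$, a mechanism $g_i(x_i\mid x_{\pa(i)},u_i)$ for each $i\in V\sqcup\Sigma$, where $u_i=(u_e)_{e\ni i}$, and a new mechanism $g_j^k$ with the same arguments as $g_j$ for each $j\in V$ and $k\in K_j$.
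We set $g_i^k:=g_i$ if $k\notin K_i$.
The new mechanisms are unrelated to one another, so the interventions are general and uncontrolled in the sense of \cite{S19}.
For $C\subset V\sqcup\Sigma$, define
\[
Q_C^k(x):=\sum_u \mathbb{P}(u)\prod_{i\in C}g_i^k(x_i\mid x_{\pa(i)},u_i),
\qquad\mbox{where $x_\sigma=1$ for $\sigma\in\Sigma$.}
\]
These are the c-factors of Tian and Pearl \cite{TP02}.
Directly from the definition, $Q^k_C$ is a function of $x_{\sco(C)}$, it is the product of the $Q_D^k$ over $D\in\dis(C)$, and
\begin{align}
\sum_{x_h}Q_C^k&=\prod_{D\in\dis(C\setminus h)}Q_D^k &&\mbox{for $h\in\hd(C)$},\label{eqn: sum}\\
Q_C^k&=Q_C^0&&\mbox{for $k\notin K_C$}.\label{eqn: invariance}
\end{align}

A strictly positive parameter gives the \emph{interventional setting} $(f^k)_k$, where $f^k\propto Q^k_{V\sqcup\Sigma}$ is the distribution of $X_V$ among the recorded units of experiment $k$.
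The normalizing constants are the selection rates, and they are not part of the data.
Let $\M_\I(\GG)$ be the set of all these settings, for all $m$.
We regard each $f^k$ as a point of complex projective space, and let $\VV_\I(\GG)$ be the Zariski closure of $\M_\I(\GG)$.

\begin{definition}
Two selection graphs $\GG$ and $\HH$ with observed nodes $V$ are \emph{algebraically $\I$-equivalent} if $\VV_\I(\GG)=\VV_\I(\HH)$; that is, if their interventional settings satisfy the same polynomial equations.
\end{definition}

\subsection{Intrinsic sets and masked nodes}
The \emph{intrinsic sets} of $\GG$ form the smallest collection that contains $\dis(\GG)$ and contains $\dis(D\setminus h)$ whenever it contains $D$ and $h\in\hd(D)$.
Note that a selection node is never deleted.
For $\Sigma=\emptyset$, these are the intrinsic sets of \cite{RERS23}.
Every connected set $C$ lies in a smallest intrinsic set $\cl{C}$ (Lemma~\ref{lem: closure}), and we write $\cl{a}$ for $\cl{\{a\}}$.
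For $j\in D$ and $h\in\hd(D)$, let $D[h,j]$ be the district of $D\setminus h$ containing $j$, with $D[j,j]:=\emptyset$.

\begin{definition}
A node $a\in V$ is \emph{regular} if $a\in\hd(D)$ for some intrinsic set $D$ with $|\sco(D)|\geq2$.
The other nodes of $V$ are \emph{masked}.
We write $R$ for the set of regular nodes.
A \emph{regular set} is an intrinsic set that meets $R$.
A \emph{block} is a district of $(V\setminus R)\sqcup\Sigma$.
\end{definition}

By Lemma~\ref{lem: structure}, the intrinsic sets are exactly the regular sets and the blocks.

\section{A Factorization Criterion under Selection}
\label{sec: factorization}

A \emph{system} for $\GG$ is a family of complex-valued functions $Q_D^k(x_{\sco(D)})$, one for each intrinsic set $D$ and experiment $k$, that satisfies \eqref{eqn: sum} and \eqref{eqn: invariance} for all intrinsic sets.
Its \emph{point} is the tuple $\big(\prod_{D\in\dis(\GG)}Q_D^k\big)_k$, provided that none of these products is identically zero.
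Let $\Theta(\GG)$ be the affine space of \emph{complex parameters}, for which each distribution sums to one but may have complex entries.
Every $\theta\in\Theta(\GG)$ gives a system.

\begin{theorem}
\label{thm: factorization}
For any $\I$, replicated or not, $\VV_\I(\GG)$ is irreducible and is the closure of the set of points of systems for $\GG$.
There is an $m_0$ such that, for each $m\geq m_0$, it is also the closure of the set of points given by $\Theta(\GG)$.
\end{theorem}

This extends the theorem of Evans \cite{E18} to our setting, and the proof adapts his perturbation of the uniform distribution.
From now on we fix $m\geq m_0$.

\begin{remark}
Selection graphs cover all DAGs with selection variables and latent variables of unrestricted finite cardinality.
Edges out of a selection node can be deleted, since its value is fixed.
The c-factors of the DAG then satisfy \eqref{eqn: sum} and \eqref{eqn: invariance} for its latent projection \cite{TP02}.
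Conversely, the DAG can imitate any parameter of its projection, up to limits, by passing values along latent paths.
So the two have the same variety by Theorem~\ref{thm: factorization}, whose proof does not need selection nodes to have parents.
Finally, a parentless selection node only couples latent variables, and it can be replaced by one latent parent of all its spouses.
\end{remark}

We can now express the invariances of the model in terms of likelihood ratios.
Suppose that the functions $Q_D^0$ are nowhere zero.
For an intrinsic set $D$, a node $h\in\hd(D)$ and a function $r$ of $x_V$, put
\[
r_D^k:=\frac{Q_D^k}{Q_D^0},
\qquad
\kappa_{D,h}:=\frac{Q_D^0}{\sum_{x_h}Q_D^0},
\qquad
E_{D,h}\,r:=\sum_{x_h}\kappa_{D,h}\,r,
\]
and let $r^k_\emptyset:=1$.
We call $\kappa_{D,h}$ a \emph{kernel}.
Given the functions $Q^0_D$, the conditions on an experiment $k\in K_j$ say that $r_D^k=1$ if $j\notin D$, and that
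\begin{equation}
\label{eqn: ratio}
E_{D,h}\,r_D^k=r^k_{D[h,j]}
\qquad\mbox{if $j\in D$ and $h\in\hd(D)$.}
\end{equation}
The data give $f^k/f^0\propto r^k_{\dis_\GG(j)}$.
In general, the kernels are not conditional distributions of $f^0$, and they have to be recovered from \eqref{eqn: ratio}.

\begin{example}
\label{ex: determinant}
Let $X_1$ and $X_2$ be binary, and let $\GG$ have the edges $1\to2$ and $1\to\sigma\leftarrow2$.
For $k\in K_2\cup\{0\}$, the sum $\sum_{x_2}g_2(x_2\mid x_1)f^k(x)/f^0(x)$ does not depend on $x_1$.
Hence, if $K_2=\{1,2,3\}$, the $4\times4$ matrix with rows $f^0,f^1,f^2,f^3$ is singular.
Generically its null vector determines $g_2$, although $f^0$ itself is arbitrary.
\end{example}

\section{Algebraic $\I$-Equivalence for Selection Graphs}
\label{sec: equivalence}

We now describe the part of $\GG$ that the interventional settings retain.

\begin{definition}
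The \emph{core} of $\GG$ is the mixed graph on $V$ with the following edges, for $l\in V$ and distinct $a,b\in R$:
\begin{enumerate}[1.]
\item $l\to a$ if $l\in\pa(\cl{a})$, and
\item $a\leftrightarrow b$ if some connected set $S$ of $\GG$ contains $a$ and $b$ and has $\hd(S)\subset\{a,b\}$.
\end{enumerate}
\end{definition}

These edges are modeled on the maximal arid projection of \cite{SER18}, except that we allow several edges between two nodes.
For a masked node $j$, let $M_j$ be the block containing $j$, and set
\begin{align*}
A_j&:=\{a\in R\mid j\in\cl{a}\},\qquad N_j:=\sco(M_j)\cup A_j,\\
A_j^\ast&:=\{a\in A_j\mid \mbox{in the core, $a$ has a parent or spouse outside $N_j$}\}.
\end{align*}

\begin{definition}
The \emph{pattern} of $\GG$ is obtained from the core by adding, for each masked node $j$, a node $\omega_j$ with edges $\omega_j\to a$ for $a\in A_j^\ast$ and $\omega_j-l$ for $l\in N_j\setminus A_j^\ast$.
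The \emph{selection complex} $\Delta(\GG)$ is the simplicial complex generated by the scopes of the blocks.
\end{definition}

An edge at $\omega_j$ receives an arrowhead only when it takes part in a v-structure, much as in \cite{VP90,YKU18}.
In the following, a parameter is \emph{generic} if it lies in the nonempty Zariski open subset of $\Theta(\GG)$ specified in Lemma~\ref{lem: generic}.
Almost every strictly positive parameter is generic.

\begin{theorem}
\label{thm: main}
Let $\GG$ and $\HH$ be selection graphs with observed nodes $V$, and let $\I$ be replicated.
The following are equivalent:
\begin{enumerate}[1.]
\item $\GG$ and $\HH$ are algebraically $\I$-equivalent.
\item Some generic $\theta\in\Theta(\GG)$ and some generic $\theta'\in\Theta(\HH)$ give the same point.
\item $\GG$ and $\HH$ have the same pattern and the same selection complex.
\end{enumerate}
Condition 3 can be checked in time polynomial in the sizes of $\GG$ and $\HH$.
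\end{theorem}

\begin{example}
\label{ex: table}
Let $V=\{1,2\}$, and start with the edges $1\to\sigma\leftarrow2$.
Adding the edges below gives five graphs, all with the same selection complex.
\[
\begin{array}{c|l|l}
&\mbox{added edges}&\mbox{pattern}\\ \hline
\GG_1&1\to2&1\to2,\quad \omega_1-1\\
\GG_2&1\leftrightarrow2&1\leftrightarrow2\\
\GG_3&1\to2,\quad1\leftrightarrow2&1\to2,\quad1-\omega_1-2\\
\GG_4&1\to2,\quad1\leftrightarrow\sigma&1\to2,\quad1-\omega_1-2\\
\GG_5&1\to2,\quad2\leftrightarrow\sigma&\omega_1-1,\quad1-\omega_2-2
\end{array}
\]
Only $\GG_3$ and $\GG_4$ are equivalent, so equivalent graphs need not have the same districts.
Now add a node $3$ and an edge $3\to2$ to both.
The pattern of the first graph acquires the v-structure $\omega_1\to2\leftarrow3$, that of the second does not, and the equivalence is lost.
\end{example}

\begin{example}
Let $\Gamma$ be any loopless directed graph on $V$ in which every node has a parent.
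For each $a\in V$, introduce a selection node $\sigma_a$ with parents $\pa_\Gamma(a)$ and an edge $a\leftrightarrow\sigma_a$, and use no other edges.
Then $\cl{a}=\{a,\sigma_a\}$, every node is regular, and the pattern is $\Gamma$.
So acyclic causal systems can have cyclic patterns.
Carey et al.\ \cite{CAWE25} found that the same configuration produces cycles in their representation.
\end{example}

Condition 2 compares generic parameters of both graphs.
The next statement allows the competing parameter to be arbitrary.

\begin{corollary}
Let $\I$ be replicated.
For almost every strictly positive parameter of $\GG$, the following holds.
If its setting lies in $\M_\I(\HH)$ for a selection graph $\HH$, then $\dim\VV_\I(\HH)\geq\dim\VV_\I(\GG)$, with equality if and only if $\HH$ has the pattern and selection complex of $\GG$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm: main}, there are only finitely many varieties $\VV_\I(\HH)$.
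Each one that does not contain $\VV_\I(\GG)$ pulls back to a null set of parameters.
Outside of these sets we have $\VV_\I(\GG)\subset\VV_\I(\HH)$.
Both varieties are irreducible, so they are equal if and only if their dimensions are.
\end{proof}

The number of interventions in Theorem~\ref{thm: main} cannot be reduced, even at a single node.

\begin{proposition}
Let $d_1=2$, let $d_2=d\geq2$, and suppose that $|K_2|=2d-2$.
Then, whatever the size of $K_1$, the graphs $\GG_1$ and $\GG_5$ of Example~\ref{ex: table} are algebraically $\I$-equivalent.
\end{proposition}

\begin{proof}
The intrinsic sets of $\GG_5$ are $\{1\}$ and $\{2,\sigma\}$.
By Theorem~\ref{thm: factorization}, $\VV_\I(\GG_5)$ is the closure of all tuples in which $f^k/f^0$ depends only on $x_1$ for $k\in K_1$.
It contains $\VV_\I(\GG_1)$.

Take a general such tuple.
The $2d-1$ functions $f^k/f^0$, for $k\in K_2\cup\{0\}$, are annihilated by a vector in $\mathbb{C}^{2d}$ that is general among those with sum zero.
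We can scale it to the form $(\kappa(\cdot\mid0),-\kappa(\cdot\mid1))$, where $\kappa(x_2\mid x_1)$ is nowhere zero and sums to one over $x_2$.
Then $c_k:=\sum_{x_2}\kappa f^k/f^0$ is a constant.
It is nonzero in general, since adding a constant to $f^k/f^0$ does not change $\kappa$.
Set $Q^k_{\{2\}}=\kappa f^k/(c_kf^0)$ for $k\in K_2\cup\{0\}$, let $Q^k_{\{1\}}$ be the normalization of $f^k/f^0$ for $k\in K_1\cup\{0\}$, and set $Q^0_{\{\sigma\}}=f^0/\kappa$.
This is a system for $\GG_1$ with the given point.
\end{proof}

\section{Comparing with $\I$-Markov Equivalence}
\label{sec: comparing}

Let $\GG_V$ denote the subgraph of $\GG$ induced on $V$, which describes the system before selection.
Recall that $\GG_V$ is a \emph{directed MAG} if no node is an ancestor of one of its spouses, and no two nonadjacent nodes are joined by an inducing path, that is, a path whose interior nodes are colliders and ancestors of an endpoint \cite{RS02}.
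If selection depends only on observed variables, it does not enlarge the equivalence classes at all.

\begin{corollary}
\label{cor: MAG}
Let $\I$ be replicated, and let $\GG$ and $\HH$ be algebraically $\I$-equivalent selection graphs whose selection nodes have no spouses.
Then $\GG_V$ and $\HH_V$ are algebraically $\I$-equivalent.
If they are directed MAGs, then $\GG_V=\HH_V$.
\end{corollary}

\begin{proof}
Each selection node is a district, so $\GG$ and $\GG_V$ have the same pattern.
Nonempty subsets of $V$ have nonempty heads by acyclicity.
So by Lemma~\ref{lem: structure}(b), $\Delta(\GG_V)$ is generated by the masked singletons, and it is determined by the pattern.
The first claim follows.

For the second, we show that a directed MAG is its own core.
Every node of a set $S\subset V$ is an ancestor of a node in $\hd(S)$.
Since $\hd(\cl{a})=\{a\}$ and no spouse of $a$ is an ancestor of $a$, we have $\cl{a}=\{a\}$.
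So every node with a parent is regular, and the directed edges agree.
Let $S$ be connected, with $a,b\in S$ distinct and $\hd(S)\subset\{a,b\}$.
If $\hd(S)=\{b\}$, then $S\subset\cl{b}=\{b\}$ by Lemma~\ref{lem: closure}, which is false.
By symmetry $\hd(S)=\{a,b\}$, so neither node is a parent of the other.
A bidirected path from $a$ to $b$ in $S$ is inducing, and hence $a\leftrightarrow b$ is an edge.
Conversely, if $a\leftrightarrow b$ is an edge, then $\cl{\{a,b\}}$ is such a set $S$.
So $a$ and $b$ are regular and are spouses in the core.
\end{proof}

To see how much this adds to the CI theory, suppose that $V$ is a district and that $\Sigma=\{\sigma\}$, where $\pa(\sigma)=V$.
Any two observed nodes are joined by a path whose interior nodes are colliders and parents of $\sigma$.
The same is true of an observed node and an intervention node of the augmented graph.
Given $X_\sigma$, therefore, $m$-separation yields no CI relation among the observed variables and no invariant conditional distribution.
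All of these graphs lie in one interventional Markov equivalence class in the sense of \cite{HPL26}.
Every connected bidirected graph on $V$ is a directed MAG, so Corollary~\ref{cor: MAG} splits this class into at least $2^{\binom{p-1}{2}}$ algebraic $\I$-equivalence classes.

\section{Discussion}

We have characterized algebraic interventional equivalence for all causal graphs with latent and selection variables, under replicated general interventions at single nodes.
For binary variables, the design uses $3p$ interventions and the observational distribution.
Further interventions at single nodes do not refine the classes.

The theorem concerns equality constraints, and equivalent graphs may still differ in their inequalities.
It assumes finite state spaces, known targets, and a positive selection mechanism that acts after the intervention and is not changed by it.
It would be of interest to characterize equivalence when targets contain several nodes or when some nodes are never targeted.
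The proof recovers the pattern through ranks and null vectors of matrices with $2d_j$ columns, and the statistical behavior of these tests remains to be studied.

\appendix

\section{Preliminary Results on Intrinsic Sets}

If $S\subset D$, then $\pa(S)\subset\pa(D)$, and so $\hd(D)\cap S\subset\hd(S)$.
In particular:
\begin{equation}
\label{eqn: survive}
\begin{gathered}
\mbox{if $S\subset D$ is connected and $h\in\hd(D)\setminus\hd(S)$,}\\
\mbox{then $S$ lies in one district of $D\setminus h$.}
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem: closure}
Let $S$ be a connected set.
\begin{enumerate}[(a)]
\item If $S$ meets an intrinsic set $D$ and $\hd(S)\subset\sco(D)$, then $S\subset D$.
In particular, two intrinsic sets that meet and have the same scope are equal.
\item There is a smallest intrinsic set $\cl{S}$ containing $S$, and $\hd(\cl{S})\subset\hd(S)$.
\end{enumerate}
\end{lemma}

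\begin{proof}
(a) Let $D_0\supset\cdots\supset D_n=D$, where $D_0\in\dis(\GG)$ and $D_t\in\dis(D_{t-1}\setminus h_t)$ with $h_t\in\hd(D_{t-1})$.
Then $S\subset D_0$.
Since $h_t\notin\sco(D_t)\supset\sco(D)$, we have $h_t\notin\hd(S)$.
So $S\subset D_{t-1}$ implies $S\subset D_t$ by \eqref{eqn: survive}.

(b) Start from the district of $\GG$ containing $S$.
As long as the head has a node outside $S$, delete it and pass to the district containing $S$.
We end with an intrinsic set whose head lies in $S$, and hence in $\hd(S)$.
By (a), it is contained in every intrinsic set containing $S$.
\end{proof}

\begin{lemma}
\label{lem: structure}
The following hold in every selection graph.
\begin{enumerate}[(a)]
\item The head of a regular set is a nonempty subset of $R$.
\item The intrinsic sets that are not regular are exactly the blocks.
A block either has an empty head or is a single parentless node, and it is contained in every intrinsic set that it meets.
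\item A regular set $D$ is the union of the sets $\cl{a}$ for $a\in D\cap R$, and $D\cap R$ is connected in the core.
\item Suppose that $\GG$ and $\HH$ have the same regular nodes and core.
Then the relation $D\cap R=D'\cap R$ is a bijection between their regular sets that preserves heads and scopes.
It matches the regular districts of $\GG$ with those of $\HH$, and those of $D\setminus h$ with those of $D'\setminus h$ for $h\in\hd(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a\in D\cap R$, and let $D_1$ be intrinsic with $a\in\hd(D_1)$.
If $\hd(D)=\emptyset$, then $D\subset D_1$ by Lemma~\ref{lem: closure}(a), so $a\in\hd(D)$, which is absurd.
If $|\sco(D)|\geq2$, then $\hd(D)\subset R$ by definition.
Otherwise $\hd(D)=\{a\}$.

(b) Let $D$ be intrinsic and not regular.
If $h\in\hd(D)$, then $\sco(D)=\{h\}$, so $\pa(D)=\emptyset$ and $D=\{h\}$.
Thus $D$ has an empty head or is a parentless node.
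In either case it lies in every intrinsic set that it meets, by Lemma~\ref{lem: closure}(a).
If $M$ is a block, then $\hd(\cl{M})\subset M$, so $\cl{M}$ is not regular by (a).
Hence $\cl{M}=M$.
Finally, $D$ lies in some block $M$, and $M\subset D$ by what we have shown.

(c) We have $\cl{a}\subset D$ for $a\in D$.
Given $i\in D$, let $S$ be a bidirected path in $D$ from $i$ to a regular node $a$ that contains no other regular node.
Then $\hd(\cl{S})=\{a\}$ by (a), so $i\in\cl{S}\subset\cl{a}$.
Similarly, if $S$ is a bidirected path whose only regular nodes are its endpoints $a$ and $b$, then $\hd(\cl{S})\subset\{a,b\}$, and $a\leftrightarrow b$ is in the core.
So $D\cap R$ is connected in the core.

(d) By (c), $\pa(D)$ is the set of parents of $D\cap R$ in the core, and by (a), $\hd(D)=(D\cap R)\setminus\pa(D)$.
Let $C=V\sqcup\Sigma$ or $C=D\setminus h$.
If $a,b\in C$ are spouses in the core by way of a set $S$, then $S$ lies in one district of $C$, by Lemma~\ref{lem: closure}(a) and \eqref{eqn: survive}.
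Together with (c), this shows that the regular districts of $C$ intersect $R$ in exactly the districts of $C\cap R$ in the core.
The claim follows by induction on the number of deletions, since $D\cap R$ determines $D$ by (c).
\end{proof}

A regular node in the scope of a block $M$ belongs to $\pa(M)$.
Consequently,
\begin{equation}
\label{eqn: block}
\hd(D)\cap\sco(M)=\emptyset\qquad\mbox{for every regular set $D$ and block $M\subset D$.}
\end{equation}
Taking $D=\cl{a}$ shows that $A_j$ and $\sco(M_j)$ are disjoint.
By Lemma~\ref{lem: structure}(c), a regular set contains the masked node $j$ if and only if it meets $A_j$.

\begin{lemma}
\label{lem: masked}
Let $j$ be masked, and let $D$ be an intrinsic set containing $j$.
\begin{enumerate}[(a)]
\item We have $A_j\cap\sco(D)\subset D$.
If $D$ is regular and $h\in\hd(D)$, then $A_j\cap D[h,j]=(A_j\cap D)\setminus h$.
\item If $D\cap A_j^\ast=\emptyset$, then $\sco(D)=\sco(M_j)\cup(A_j\cap D)$.
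If, in addition, $D$ is regular and $h\in\hd(D)$, then $\sco(D[h,j])=\sco(D)\setminus h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem: closure}(a) and \eqref{eqn: survive} to the sets $\cl{a}$ with $a\in A_j$, which contain $j$ and have head $\{a\}$.

For (b), we may assume that $D$ is regular, since otherwise $D=M_j$.
Let $D^+$ be the union of the $\cl{a}$ over the nonempty set $A_j\cap D$.
Suppose that $a\in A_j\cap D$, that $c\in\cl{a}$, and that $e\in D\setminus a$ is a spouse of $c$ in the core by way of a set $S$.
Then $S\cup\cl{a}$ is connected and its head lies in $\{a,e\}$.
So $e$ is a spouse of $a$ in the core, and $e\in N_j$ because $a\notin A_j^\ast$.
If $e\in A_j$, then $e\in D^+$.
Otherwise $e\in\pa(M_j)\subset\pa(\cl{a})$.
In that case the head of $S\cup\cl{a}$ lies in $\{a\}$, and $e\in\cl{a}\subset D^+$ by Lemma~\ref{lem: closure}(a).

Lemma~\ref{lem: structure}(c) now gives $D=D^+$.
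Each $\sco(\cl{a})$ with $a\in A_j\setminus A_j^\ast$ lies in $N_j$, so $\sco(M_j)\subset\sco(D)\subset N_j$.
With (a), this proves the first formula.
The second follows by applying the first to $D$ and $D[h,j]$, and using (a) and \eqref{eqn: block}.
\end{proof}

\section{Lemmata and Proofs for Section~\ref{sec: factorization}}

For a connected set $S$, let $W_S$ be the space of complex functions of $x_{\sco(S)}$ that sum to zero over $x_h$ for each $h\in\hd(S)$.
Then
\begin{equation}
\label{eqn: dimension}
\dim W_S=\sum_{\hd(S)\subset A\subset\sco(S)}\ \prod_{i\in A}(d_i-1).
\end{equation}

\begin{lemma}
\label{lem: perturbation}
There is an $m_0$ such that the following holds for $m\geq m_0$.
Choose $b_S^k\in W_S$ for each connected set $S$ and each $k$, with $b_S^k=b_S^0$ for $k\notin K_S$.
Then some $\theta\in\Theta(\GG)$ satisfies
\[
Q_C^k=\sum_{\mathcal{S}}\ \prod_{S\in\mathcal{S}}b_S^k\prod_{i\in C\setminus\bigcup\mathcal{S}}\frac{1}{d_i}
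\]
for all $C$ and $k$, where $\mathcal{S}$ ranges over the families of pairwise disjoint connected subsets of $C$.
\end{lemma}

\begin{proof}
We first show that $W_S$ is spanned by the products $\prod_{i\in S}a_i(x_i,x_{\pa(i)})$, evaluated at $x_\sigma=1$, in which each $a_i$ sums to zero over $x_i$.
Such products lie in $W_S$, and $W_S$ is spanned by the functions $\prod_{l\in\sco(S)}\beta_l(x_l)$ in which $\beta_h$ has sum zero for $h\in\hd(S)$.
Given one of the latter, let $\alpha_i=\beta_i$ for $i\in\hd(S)$.
For the other $i\in S$, let $\alpha_i(x_i)$ be nowhere zero with sum zero, and take $\alpha_i(1)=1$ if $i\in\Sigma$.
Start with $a_i=\alpha_i$.
For each $l\in\pa(S)$, multiply the factor of one child of $l$ in $S$ by $\beta_l/\alpha_l$ if $l\in S$, and by $\beta_l$ otherwise.
This gives the required product.

Fix a basis of each $W_S$ consisting of such products, and a bidirected spanning tree of each $S$.
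Consider the triples $\tau=(S,w,k_0)$, where $w=\prod_{i\in S}a_{\tau,i}$ is a basis element and $k_0\in K_S\cup\{0\}$.
For each $\tau$ and each edge $e$ of its tree, take an independent uniform sign $\varepsilon_{\tau,e}$.
Let $U_e$ be the list of all signs at $e$, and give any remaining states probability zero.
Set
\[
g_i^k=\frac1{d_i}+\sum_{\tau=(S,w,k_0):\ i\in S}\lambda^k_{\tau,i}\,a_{\tau,i}\prod_{e\ni i}\varepsilon_{\tau,e},
\]
where the product is over the edges of the tree of $S$.
We take $\lambda^k_{\tau,i}=1$ except at one node of $S$, the root of $\tau$.
If $k_0=0$, the root is arbitrary, and its coefficient is that of $w$ in $b_S^0$, for all $k$.
If $k_0\in K_j$, the root is $j$, and its coefficient is that of $w$ in $b_S^{k_0}-b_S^0$ for $k=k_0$, and zero for $k\neq k_0$.
Each experiment then changes only the mechanism of its target.

Expand $\prod_{i\in C}g_i^k$, so that each node picks either $1/d_i$ or one triple.
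If a triple is picked by a nonempty proper subset of its set $S$, then some sign occurs exactly once, and the term has mean zero.
In the remaining terms all signs cancel, and their sum is the stated formula.
\end{proof}

Following \cite{ER19}, we take as the \emph{coordinates} of a system the values $Q_D^k(x)$ for which $k\in K_D\cup\{0\}$ and $x_h\neq0$ for all $h\in\hd(D)$.
There are $\dim W_D$ of them for each $D$ and $k$.

\begin{lemma}
\label{lem: coordinates}
Every choice of complex values for the coordinates is attained by exactly one system.
This system comes from some $\theta\in\Theta(\GG)$, and its functions $Q_D^0$ depend only on the coordinates with $k=0$.
\end{lemma}

\begin{proof}
If $h\in\hd(D)$ and $x_h=0$, then \eqref{eqn: sum} expresses $Q_D^k(x)$ through smaller intrinsic sets and values of $Q_D^k$ with fewer zeros in the head.
Together with \eqref{eqn: invariance}, this gives uniqueness and the last claim.
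For existence, apply Lemma~\ref{lem: perturbation} with $b_S^k=0$ unless $S$ is intrinsic.
Then $Q_D^k$ is $b_D^k$ plus terms involving only proper subsets of $D$.
An element of $W_D$ can be prescribed freely at the points with no zero in the head.
So the $b_D^k$ can be chosen, in order of increasing $|D|$, to match the coordinates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: factorization}}
Every setting in $\M_\I(\GG)$ is the point of a system.
By Lemma~\ref{lem: coordinates}, every system comes from $\Theta(\GG)$ when $m\geq m_0$.
The strictly positive parameters are Zariski dense in $\Theta(\GG)$, so the points given by $\Theta(\GG)$ lie in $\VV_\I(\GG)$.
The three closures therefore coincide, and they are irreducible because $\Theta(\GG)$ is.
\hfill$\square$

\section{Lemmata and Proofs for Section~\ref{sec: equivalence}}

Suppose that the $Q_D^0$ are nowhere zero.
For a regular set $D$, let $P_D:=Q_D^0/\prod_{M\subset D}Q_M^0$, where $M$ ranges over blocks.
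Let $\psi:=\prod_MQ_M^0$ be the product over all blocks.
By \eqref{eqn: sum} and \eqref{eqn: block}, for $h\in\hd(D)$ we have
\begin{equation}
\label{eqn: P}
\sum_{x_h}P_D=\prod_{\substack{D_1\in\dis(D\setminus h)\\ \text{regular}}}P_{D_1},
\qquad
\kappa_{D,h}=\frac{P_D}{\sum_{x_h}P_D},
\qquad
f^0\propto\psi\prod_{\substack{D_1\in\dis(\GG)\\ \text{regular}}}P_{D_1}.
\end{equation}

\subsection{Generic parameters}
Let $j,l\in V$ be distinct, and let $(r^k)_{k\in K_j}$ be functions of $x_V$.
Choose configurations $z$ and $z'$ of $x_{V\setminus j}$ that differ exactly at $l$.
Form the matrix with $2d_j$ columns whose rows are $(r^k(\cdot,z),r^k(\cdot,z'))$ for $k\in K_j$, together with a row of ones.
We call any such matrix a \emph{$(j,l)$-matrix} of the family.
Its null space is unchanged if the $r^k$ are rescaled by nonzero constants.
If $j\in\hd(D)$, then by \eqref{eqn: ratio} the $(j,l)$-matrices of $(r^k_D)$ have the null vector
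\begin{equation}
\label{eqn: null}
\big(\kappa_{D,j}(\cdot,z),\,-\kappa_{D,j}(\cdot,z')\big).
\end{equation}

For $T\subset V$, a \emph{$T$-average} is a composition of operators $E_{D_1,h}$, with $D_1$ any intrinsic sets, that uses each $h\in T$ once and no other node.
The identity is the $\emptyset$-average.
For nonempty $A\subset V$, put $\partial_A\psi:=\prod_{y\in\{0,1\}^A}\psi(y,0)^{(-1)^{|y|}}$, where $|y|$ counts the ones in $y$.
If $A\notin\Delta(\GG)$, then each factor of $\psi$ omits a variable of $A$, and so $\partial_A\psi=1$.

\begin{lemma}
\label{lem: generic}
Let $\I$ be replicated.
The parameters for which all $Q_C^k$ are nowhere zero and the following conditions hold form a nonempty Zariski open subset of $\Theta(\GG)$.
In (G1) and (G2), $D$ is any intrinsic set, $j\in D\cap V$, $\Pi$ is any $T$-average with $T\cap D=\emptyset$, and $l\in\sco(D)\setminus T$.
\begin{enumerate}
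\item[(G1)] For each $k\in K_j$, the function $\Pi r_D^k$ depends on $x_l$.
\item[(G2)] If $l\neq j$, each $(j,l)$-matrix of $(\Pi r_D^k)$ has rank $2d_j$ when $j\notin\hd(D)$, and rank at least $2d_j-1$ when $j\in\hd(D)$.
If $\sco(D)=\{j\}$, then $1$ and the $r_D^k$ with $k\in K_j$ span all functions of $x_j$.
\item[(G3)] Let $D$ and $\tilde D$ be disjoint intrinsic sets with the same scope, and let $h\in\hd(D)$ and $\tilde h\in\hd(\tilde D)$.
Then $\kappa_{\tilde D,\tilde h}/\kappa_{D,h}$ is not the product of a function free of $x_h$ and a function free of $x_{\tilde h}$.
\item[(G4)] We have $\partial_A\psi\neq1$ for each nonempty $A\in\Delta(\GG)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many conditions, and each is open on the set where the $Q_C^0$ are nowhere zero.
It suffices to satisfy them one at a time.
We use Lemma~\ref{lem: perturbation}, setting to zero all functions $b_S^k$ that we do not specify and that are not determined by $b^0_S$.
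For $i\in V$, fix an injective, nowhere zero function $\alpha_i(x_i)$ with sum zero.

For (G1) and (G2), use only $b^k_{\{j\}}$ and $b_D^k$ with $k\in K_j$.
Then all $Q_C^0$ are constant, and the $r_D^k$ are arbitrary elements of $1+W_{\{j\}}+W_D$.
We choose them free of $x_T$, so that $\Pi$ fixes them.
The choice $1+\prod_{i\in\hd(D)\cup\{l\}}\alpha_i$ gives (G1).

For (G2), constants and $W_{\{j\}}$ supply all functions of $x_j$, and hence all rows $(v,v)$ with $v\in\mathbb{C}^{d_j}$.
Let $\beta$ be the product of the $\alpha_i$ over $i\in(\hd(D)\cup\{l\})\setminus j$, so that $\beta(z)\neq\beta(z')$.
The space $W_D$ contains $v(x_j)\beta$ for every $v$ if $j\notin\hd(D)$, and for every $v$ with sum zero otherwise.
It thus supplies the rows $(\beta(z)v,\beta(z')v)$.
Together these rows span a space of dimension $2d_j$ or $2d_j-1$, respectively.
Since $|K_j|\geq2d_j-1$, this rank is attained.
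The case $\sco(D)=\{j\}$ needs only $W_{\{j\}}$.

For (G3), take $b^0_{\tilde D}=\epsilon\prod_{i\in\hd(\tilde D)\cup\{h\}}\alpha_i$ with $\epsilon\neq0$ small.
Then $\kappa_{D,h}$ is constant.
With the other variables fixed, $\kappa_{\tilde D,\tilde h}$ has the form $c+c'\alpha_h\alpha_{\tilde h}$ with $c,c'\neq0$.
This has rank two as a matrix in $(x_h,x_{\tilde h})$.

For (G4), choose a block $M$ with $A\subset\sco(M)$.
If $\hd(M)=\emptyset$, let $b_M^0$ be $\epsilon$ times the indicator of $x_A=0$.
Otherwise $M=A=\{i\}$, and we take $b_M^0=\epsilon\alpha_i$.
The other factors of $\psi$ are constant, so $\partial_A\psi\neq1$.
\end{proof}

\subsection{Chains}
In this subsection, $\theta\in\Theta(\GG)$ and $\theta'\in\Theta(\HH)$ are generic and give the same point.
Primes mark objects belonging to $\HH$.
All statements also hold with the two graphs exchanged.

A \emph{chain for $j\in V$} in $\GG$ is a word $h_1\cdots h_n$, possibly empty, such that the sets
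\[
D_0:=\dis_\GG(j),\qquad D_t:=D_{t-1}[h_t,j]
\]
satisfy $h_t\in\hd(D_{t-1})$ for $1\leq t\leq n$.
Only its last letter can be $j$.
We say that the chain \emph{leads to} $D_n$, and that its kernels are the $\kappa_{D_{t-1},h_t}$.
Some chain for $j$ leads to each intrinsic set containing $j$.
A chain is \emph{lossy} if $n\geq1$ and $\sco(D_n)\neq\sco(D_{n-1})\setminus h_n$.
Thus $j$ is regular if and only if it has a lossy chain whose last letter is $j$.
A nonempty chain for $j$ with $h_n\neq j$ is also a lossy chain for $h_n$, with the same sets $D_0,\ldots,D_{n-1}$.

A word is \emph{shared for $j$} if it is a chain for $j$ in both graphs and has the same kernels in both.
Prefixes of shared words are shared.
For $k\in K_j$, both $r^k_{D_0}$ and $r'^k_{D_0'}$ are proportional to $f^k/f^0$, so $r'^k_{D'_0}=c_kr^k_{D_0}$ for a constant $c_k\neq0$.
Along a shared word, \eqref{eqn: ratio} and (G1) then give
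\begin{equation}
\label{eqn: shared}
r'^k_{D'_t}=c_k\,r^k_{D_t}
\qquad\mbox{and}\qquad
\sco(D'_t)=\sco(D_t)\qquad\mbox{for all $t$.}
\end{equation}

\begin{lemma}
\label{lem: split}
Let $w=h_1\cdots h_n$ be a chain for $j$ in $\HH$ that does not contain $j$, with sets $D'_t$.
If $n\geq1$, suppose that $w$ is shared for $h_n$, with sets $D_0,\ldots,D_{n-1}$ in $\GG$.
If $w$ is not shared for $j$, then there is a $t<n$ with the following properties.
\begin{enumerate}[(a)]
\item The word $h_1\cdots h_t$ is shared for $j$.
In $\GG$ it leads to a set $\tilde D$ that is disjoint from $D_t$ and satisfies $\sco(\tilde D)=\sco(D_t)=\sco(D'_t)$.
\item The set $T=\{h_{t+1},\ldots,h_n\}$ is disjoint from $\tilde D$, and there is a $T$-average $\Pi$ of $\GG$ with $r'^k_{D'_n}=c_k\Pi r^k_{\tilde D}$ for all $k\in K_j$.
\item No longer word beginning with $h_1\cdots h_t$ is shared for $j$.
\end{enumerate}
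\end{lemma}

\begin{proof}
If $n=0$ or $j\in D_{n-1}$, then $w$ is shared for $j$.
Otherwise let $t$ be least with $j\notin D_t$.
Then $h_1\cdots h_t$ is shared for $j$.
It leads to a district $\tilde D\neq D_t$ of $D_{t-1}\setminus h_t$, or of $\GG$ if $t=0$.
Applying \eqref{eqn: shared} to $j$ and to $h_n$ gives (a).

For (b), note that $T\subset D_t$.
Apply \eqref{eqn: ratio} in $\HH$ to $r'^k_{D'_t}=c_kr^k_{\tilde D}$ along the remaining letters, whose kernels are also kernels of $\GG$.

For (c), suppose that $h_1\cdots h_t\tilde h$ is shared for $j$, and write $h=h_{t+1}$.
Then $\tilde h\in\hd(\tilde D)$, both $h$ and $\tilde h$ lie in $\hd(D'_t)$, and
\[
\frac{\kappa_{\tilde D,\tilde h}}{\kappa_{D_t,h}}
=\frac{\kappa'_{D'_t,\tilde h}}{\kappa'_{D'_t,h}}
=\frac{\sum_{x_h}Q'^0_{D'_t}}{\sum_{x_{\tilde h}}Q'^0_{D'_t}}.
\]
This contradicts (G3).
\end{proof}

\begin{lemma}
\label{lem: lossy}
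For every $j\in V$, every lossy chain for $j$ in either graph is shared for $j$.
\end{lemma}

\begin{proof}
We use induction on the length, for all nodes and both graphs at once.
For each length, we first treat the chains whose last letter is their own node.

Let $wj$ be a lossy chain for $j$ in $\HH$, where $w=h_1\cdots h_n$, and choose $l\in\sco(D'_n)\setminus j$.
By \eqref{eqn: null}, the $(j,l)$-matrices of $(r'^k_{D'_n})$ have rank less than $2d_j$.
If $n\geq1$, then $w$ is shared for $h_n$ by induction.
Suppose that $w$ is not shared for $j$, and apply Lemma~\ref{lem: split}.
Since $l\in\sco(\tilde D)\setminus T$, part (b) and (G2) force $j\in\hd(\tilde D)$.
Then $h_1\cdots h_tj$ is a shorter lossy chain for $j$ in $\GG$.
It is shared by induction, contrary to part (c).

So $w$ is shared for $j$; let it lead to $D$ in $\GG$.
By \eqref{eqn: shared} and (G2), we have $j\in\hd(D)$, and the $(j,l)$-matrices have one-dimensional null spaces.
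The vectors \eqref{eqn: null} for the two graphs are therefore proportional.
Their first halves sum to one, so they are equal.
Since $z$ was arbitrary, $\kappa_{D,j}=\kappa'_{D'_n,j}$, and $wj$ is shared.

Now let $w=h_1\cdots h_n$ be a lossy chain for $j$ in $\HH$ with $h_n\neq j$.
It is shared for $h_n$ by the first case.
Choose $l\in\sco(D'_{n-1})\setminus h_n$ with $l\notin\sco(D'_n)$.
If $w$ were not shared for $j$, then in Lemma~\ref{lem: split} we would have $l\in\sco(\tilde D)\setminus T$.
By part (b) and (G1), $r'^k_{D'_n}$ would depend on $x_l$, which is impossible.
\end{proof}

\begin{lemma}
\label{lem: pattern}
The graphs $\GG$ and $\HH$ have the same pattern and selection complex.
\end{lemma}

\begin{proof}
\emph{The core.}
By Lemma~\ref{lem: lossy}, the graphs have the same set $R$.
We claim that every chain $w$ for $a\in R$ that does not contain $a$ is shared for $a$.
Say that $w$ is a chain in $\HH$ and is not shared.
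It is shared for its last letter, so Lemma~\ref{lem: split} applies.
By Lemma~\ref{lem: structure}(a), we can extend the chain $h_1\cdots h_t$ for $a$ in $\GG$ until $a$ is deleted and the scope is empty.
The node $h_{t+1}$ lies in $\sco(\tilde D)\setminus\tilde D$, so it leaves the scope without being deleted.
Some proper extension of $h_1\cdots h_t$ is therefore lossy, and hence shared.
This contradicts Lemma~\ref{lem: split}(c) and proves the claim.

Let $D$ be a regular set of $\GG$, and let $w$ lead to $D$.
Then $w$ is shared for each $a\in D\cap R$, and it leads in $\HH$ to a set $D'_a\ni a$ with scope $\sco(D)$.
Let $h\in\hd(D)$.
For $a\neq h$, the word $wh$ is shared for $a$, so $h\in D'_a$.
By Lemma~\ref{lem: closure}(a), all the $D'_a$ equal one set $D'$, and $D\cap R\subset D'$.
If $|\sco(D)|\geq2$, then $wh$ is lossy for $h$, so $h\in\hd(D')$ and $\kappa_{D,h}=\kappa'_{D',h}$.
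If $\sco(D)=\{h\}$, then $h\in\hd(D')$ by Lemma~\ref{lem: structure}(a).
By symmetry, $D$ and $D'$ have the same regular nodes, head and scope.
These data determine the core: $\cl{a}$ is the smallest regular set containing $a$, and $a\leftrightarrow b$ holds if and only if some regular set contains $a$ and $b$ and has its head in $\{a,b\}$.

\emph{The sets $N_j$.}
Let $j$ be masked, let $l\notin N_j$, and take a chain for $j$ that leads to a set $D$ with $l\in\sco(D)$.
A regular set containing $j$ cannot have head $\{l\}$, since it would then equal $\cl{l}$ and give $l\in A_j$.
So we can extend the chain down to $M_j$ without deleting $l$, starting with any node of $\hd(D)\setminus l$.
As $l\notin\sco(M_j)$, we may stop when $l$ leaves the scope, and the resulting chain is lossy.

On the other hand, a lossy chain for $j$ does not contain $j$, so it leads to a set containing $M_j$.
By Lemma~\ref{lem: masked}(a), that set also contains all nodes of $A_j$ that are not letters of the chain.
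Hence $l\in N_j$ if and only if $l\in\sco(\dis_\GG(j))$ and $l$ is in the final scope of every lossy chain for $j$ that does not contain $l$.
By Lemma~\ref{lem: lossy} and \eqref{eqn: shared}, $N_j=N'_j$.

\emph{The sets $A_j^\ast$.}
Let $a\in A_j^\ast$, with a parent or spouse $l\notin N_j$ in the core.
If $l$ is a parent, let $D=\cl{a}$.
If it is a spouse by way of $S$, let $D=\cl{S}$, which contains $\cl{a}$ and cannot have head $\{l\}$.
In both cases $j\in D$, $a\in\hd(D)$ and $l\in\sco(D)$.
The construction above gives a lossy chain for $j$ that contains $a$.
It is shared, so $a$ is in the head of a regular set of $\HH$ containing $M'_j$.
By \eqref{eqn: block}, $a\in N'_j\setminus\sco(M'_j)=A'_j$.
Since the cores agree, $a\in A'^\ast_j$.
By symmetry, the patterns are equal.

\emph{The selection complex.}
We have shown that corresponding regular sets have the same kernels, except possibly when $D=\sco(D)=\{a\}$.
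In that case, $a$ has a shared chain with last letter $a$, so $c_k=1$ for $k\in K_a$ by \eqref{eqn: shared}.
Then $r^k_D=r'^k_{D'}$, and both $E_{D,a}$ and $E'_{D',a}$ send $1$ and these functions to $1$.
By (G2), the kernels agree here too.
Induction with \eqref{eqn: P} gives $P_D=P'_{D'}$ for all regular sets, and hence $\psi\propto\psi'$.
By (G4), the nonempty faces of either complex are exactly the sets $A$ with $\partial_A\psi\neq1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
Suppose that (1) holds.
By Theorem~\ref{thm: factorization}, Lemma~\ref{lem: generic} and Chevalley's theorem, the generic parameters of $\GG$ and of $\HH$ have dense constructible images in the same irreducible variety.
These images meet, which gives (2).
Lemma~\ref{lem: pattern} shows that (2) implies (3).

Suppose now that (3) holds, and take a strictly positive parameter of $\GG$.
We construct a system for $\HH$ with the same point.
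By Theorem~\ref{thm: factorization} and symmetry, this proves (1).
Let $D\mapsto D'$ be the bijection of Lemma~\ref{lem: structure}(d).

\emph{The observational distribution.}
Since the selection complexes agree, $\psi$ is proportional to a product of positive functions $Q'^0_{M'}$ of $x_{\sco(M')}$, one for each block $M'$ of $\HH$.
We scale these so that they sum to one when $M'$ is a parentless node.
For regular sets, put $Q'^0_{D'}:=P_D\prod_{M'\subset D'}Q'^0_{M'}$.
By \eqref{eqn: block}, \eqref{eqn: P} and Lemma~\ref{lem: structure}(d), these functions satisfy \eqref{eqn: sum} and give the point $f^0$.
Moreover, $\kappa'_{D',h}=\kappa_{D,h}$.

It remains to find, for each $k\in K_j$, ratios that satisfy \eqref{eqn: ratio} in $\HH$ and whose member at $\dis_\HH(j)$ is proportional to $f^k/f^0$.
If $j$ is regular, we take $r'^k_{D'}:=r^k_D$.
So let $j$ be masked, and put $B:=A_j\cap A'_j$.
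Then $A_j^\ast=A'^\ast_j\subset B$.

\emph{Sets that meet $B$.}
If a regular set $D$ meets $B$, then $j$ lies in both $D$ and $D'$.
If $h\in\hd(D)$ and $D\setminus h$ still meets $B$, then $D[h,j]$ and $D'[h,j]$ contain $B\cap(D\setminus h)$ by Lemma~\ref{lem: masked}(a), and so they correspond.
Likewise, $\dis_\GG(j)$ and $\dis_\HH(j)$ correspond if $B\neq\emptyset$.

\emph{The first set that misses $B$.}
Let $F$ be the first set that is disjoint from $B$ along some chain for $j$ in $\GG$.
Such a chain exists because $M_j\cap B=\emptyset$, and $j\in F$.
We claim that $A_j\setminus B\subset F$.
This is clear if $F=\dis_\GG(j)$.
Otherwise $F=D[h,j]$, where $D$ contains some $b\in B$.
A node $a\in A_j\setminus B$ is regular and lies in $N_j\setminus A'_j=\sco(M'_j)$, so it is a parent of $M'_j$ in $\HH$.
Since $b\in A'_j$, it follows that $a\to b$ is in the common core.
Thus $a\in\pa(D)$ in $\GG$.
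In particular $a\neq h$, and $a\in F$ by Lemma~\ref{lem: masked}(a).

Lemma~\ref{lem: masked}(b) now gives $\sco(F)=N_j\setminus B$.
By Lemma~\ref{lem: closure}(a), $F$ does not depend on the chain.
So every intrinsic set that contains $j$ and misses $B$ is reached through $F$.
In the same way we obtain a set $F^\circ$ in $\HH$, with $\sco(F^\circ)=N_j\setminus B=\sco(F)$.

\emph{Sets inside $F^\circ$.}
Consider the families of ratios that are indexed by the intrinsic sets $S$ of $\HH$ with $j\in S\subset F^\circ$ and that satisfy \eqref{eqn: ratio}.
They form an affine space, and each family is determined by its member at $F^\circ$.
Let $L$ be the affine space of these members.
By Lemma~\ref{lem: coordinates}, the coordinates for experiment $k$ are free, so $\dim L\geq\sum_S\dim W_S$.

Let $A\subset\sco(F^\circ)$.
Start from $F^\circ$.
While the current set is regular and its head has a node outside $A$, delete that node and pass to the district of $j$.
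By Lemma~\ref{lem: masked}(b), $A$ remains in the scope.
We end at a set $S$ with $\hd(S)\subset A\subset\sco(S)$, except when $A=\emptyset$ and $M'_j$ is a parentless node.
The space of all functions of $x_{\sco(F^\circ)}$ has dimension $\sum_A\prod_{i\in A}(d_i-1)$.
So by \eqref{eqn: dimension}, $L$ is this whole space if $\hd(M'_j)=\emptyset$, and it has codimension at most one otherwise.
In the second case, composing the operators along a chain from $F^\circ$ with last letter $j$ gives a linear form $\ell$ with positive coefficients.
It equals one on $L$, so $L=\{\ell=1\}$.
Since $r^k_F$ is positive, in both cases $c\,r_F^k\in L$ for some $c>0$.

Use the corresponding family on the sets inside $F^\circ$, and put $r'^k_{D'}:=c\,r^k_D$ on the sets that meet $B$.
For the latter sets, $j$ is not in the head, so the equations \eqref{eqn: ratio} are those of $\GG$ multiplied by $c$.
This completes the system, and (1) follows.

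\emph{Running time.}
The proof of Lemma~\ref{lem: closure}(b) computes $\cl{S}$ with at most $p$ deletions.
Suppose that $a\in\hd(D)$ and $|\sco(D)|\geq2$.
Then either $D=\{a\}$, or $D$ contains $\cl{\{a,b\}}$ for a spouse $b$ of $a$ in $\GG$.
So regularity can be tested on $\cl{a}$ and the sets $\cl{\{a,b\}}$.
To test for the core edge $a\leftrightarrow b$, start from $\dis_\GG(a)$, and repeatedly delete a head node outside $\{a,b\}$ and pass to the district of $a$.
By \eqref{eqn: survive}, the edge is present if and only if $b$ lies in the final set.
The blocks and the sets $N_j$ and $A_j^\ast$ are then read off directly.
Finally, two selection complexes agree if and only if each generator of either one is contained in a generator of the other.
\hfill$\square$

\end{document}
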